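\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\para}[1]{\vspace{1mm}\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Spr}{\mathcal{S}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\Pop}{\mathcal{P}}

\title{The Price of Least Privilege in Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-privilege learning was proposed as a cheaper alternative to differential privacy: users share updates that suffice to train a model but support no inference beyond the task label. Whether it makes training any cheaper has remained open. We answer this question for learning from $d$-dimensional gradients. We determine, \emph{up to constant factors}, how many more users are needed when the provider's inference gain must be at most a given constant for \emph{every} attribute of at most $t$ bits. Local differential privacy costs a factor $d$. Least privilege costs $\min\{2^t,d\}$ for arbitrary gradients, $\min\{2^t,\sqrt{dt}+t^2,d\}$ for evenly spread sub-Gaussian gradients, and only $\min\{t^2,d\}$ under the corresponding log-Sobolev inequality. We also determine the cost at every intermediate degree of spread. The savings come from Gaussian noise at a level far too low for differential privacy, and the matching lower bounds hold for all interactive protocols. Finally, we give a learning problem on which least privilege needs exponentially fewer users than local differential privacy.
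\end{abstract}

\section{Introduction}

In collaborative learning, users help a service provider train a model by sending it gradients computed on their records. These gradients say much more than the task requires. An update to a gender classifier, for instance, can disclose whether the person in the training image wears glasses \citep{Melis19}.

\para{The Cost of Local Privacy} The standard protection against an untrusted provider is local differential privacy (LDP) \citep{KLNRS11}. It is expensive. For a model with $d$ parameters, LDP multiplies the number of users needed to reach a given accuracy by a factor of order $d$ \citep{DJW18,DR19}.

\para{Least-Privilege Learning} Prompted by the cost of differential privacy, \citet{Melis19} suggested aiming for updates that carry only what the task needs. \citet{Stadler24} turned this \emph{least-privilege principle} (LPP) into a definition: seeing a user's message should multiply the chance of guessing any attribute by at most $2^\gamma$, compared with seeing the label alone. They proved that, when labels are uncertain, such a representation carries at most $\gamma$ bits about the label. They concluded that in their setting the LPP has no advantage over LDP, and asked whether other data distributions or a smaller class of attributes would change the picture.

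Their theorem leaves the original question open, for two reasons. First, it limits the prediction of one user's label from one message. In training, the user already knows the label, and what matters is the model obtained from many messages. Second, the attribute that witnesses their bound contains the entire record. Attributes such as ethnicity, a diagnosis, or even a name are at most a few dozen bits long. We therefore ask: \emph{what does it cost to train a model while protecting all attributes of at most $t$ bits?}

\para{Contributions} Our results are as follows.
\begin{enumerate}
\item We prove that a small amount of Gaussian noise protects all $t$-bit attributes at once, against Bayes-optimal adversaries, whenever gradients are spread over many directions. The user needs to know neither the attributes nor the data distribution. Longer attributes lose at most a $\gamma/t$ fraction of their min-entropy (\cref{th:gauss}).
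\item We determine the minimax rates of mean estimation and stochastic convex optimisation under the LPP, up to constants for each fixed $\gamma\le1$, for every dimension, attribute length and degree of spread (\cref{th:price}). Least privilege can reduce the factor $d$ to about $\sqrt d$, or remove the dependence on $d$ altogether.
\item We give two explicit attacks which show that no protocol does better. One of them uses only halfspaces as attributes. Hence restricting the LPP to efficiently computable attributes does not by itself lower its cost (\cref{cor:efficient}).
\item We separate least privilege from LDP exponentially on a classification problem (\cref{cor:parity}).
\end{enumerate}

\para{Related Work} The LPP of \citet{Stadler24} is a bound on conditional maximal leakage \citep{IWK20}, and is the case $t=\infty$ of ours. Several other frameworks weaken differential privacy through assumptions on the data. Pufferfish, attribute and distribution privacy \citep{KM14,ZOC22,KaM19,PBTB24} protect designated secrets or pairs of distributions. Their general additive-noise mechanisms are calibrated to a Wasserstein distance between subpopulations. In our setting this distance can be of the order of the diameter of the domain, so that calibration saves nothing over LDP. \citet{Bhowmick18} use LDP with a large parameter to prevent reconstruction, and PAC privacy \citep{XD23} calibrates noise to the mutual information with the whole input. Our noisy gradients can have large mutual information with the record and still protect each binary attribute. In this respect they resemble entropically secure encryption \citep{DS05}. We are not aware of earlier minimax rates for protecting all attributes of a given length.

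Our proofs build on several known ideas. The upper bounds adapt Herbst's argument \citep{Ledoux01}. For log-Sobolev inputs, \citet{KO24} prove that Gaussian noise contracts relative entropy, and \citet{BM11} derive guessing bounds from hypercontractivity on the Boolean cube. The second part of \cref{th:gauss} is a close relative of these results. The first part needs a different argument, because it allows well-separated clusters. The $\sqrt d$ scale that appears there is familiar from signal detection \citep{IS03}. The last step of our lower bound is the van Trees inequality \citep{GL95}, which \citet{BCO20} apply to LDP.

\section{Problem Setup}
\label{sec:setup}

\para{Notation} A record $(X,Y)\sim P$ consists of an example and a label from a finite set. We call $P$ the \emph{population}. An \emph{attribute} $S$ is any finite-valued, possibly randomised function of the record. A feature map $f_E$ uses fresh randomness to turn the record into a message $Z$. We write $\log$ for the binary logarithm, $|\cdot|$ for the Euclidean norm, and $r_+=\max\{r,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

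\para{Assumptions on the Data Distribution} Each record determines a gradient $G\in\R^d$. As usual in private learning, we normalise so that $|G|\le 1$. We measure how evenly gradients are spread in two standard ways.

\begin{definition}[Spread and concentration]
\label{def:spread}
A law $\mu$ on $\R^d$ with mean $m(\mu)$ is \emph{$k$-spread} if it is sub-Gaussian with variance proxy $1/k$:
\[
\E_{G\sim\mu}\, e^{\ip{u}{G-m(\mu)}}\le e^{|u|^2/(2k)}\qquad\text{for all }u\in\R^d .
\]
It is \emph{$k$-concentrated} if it satisfies the log-Sobolev inequality
$\KL(\nu\|\mu)\le\frac1{2k}\E_\nu|\nabla\ln F|^2$
for every probability measure $\nu=F\mu$ with $F$ smooth and positive.
\end{definition}

For $1\le k\le d$, let $\Spr_k$ be the class of populations under which $|G|\le1$ and the law of $G$ given $Y=y$ is $k$-spread for every $y$. Define $\Con_k$ in the same way with ``$k$-concentrated''. Then $\Con_k\subseteq\Spr_k$.

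The parameter $k$ is an effective dimension. By Hoeffding's lemma, $\Spr_1$ assumes nothing beyond $|G|\le1$. At the other extreme, the uniform law on the unit sphere is $d$-spread. A spread population may consist of subpopulations that are perfectly distinguishable from the raw gradient: any mixture of uniform laws on the unit spheres of $k$-dimensional subspaces is $k$-spread. Concentration is stronger. It holds, for example, if within each class $G$ is a $k^{-1/2}$-Lipschitz function of a standard Gaussian latent vector. Neither condition limits how much gradients differ \emph{between} labels.

\para{Protocols} There are $N$ users with independent records from an unknown population in a known class $\Pop$. They exchange finitely many messages with the provider. Each message may depend on the sender's record, the sender's private randomness, and all earlier messages. Messages may be real vectors, and users may speak many times. The provider sees the whole transcript and computes its output from it.

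\para{Utility} We consider two tasks. In \emph{mean estimation}, the example is $G$ itself, and the provider estimates $\E G$. In \emph{stochastic convex optimisation}, the provider minimises $\E\,\ell(w;X,Y)$ over the unit ball, where $\ell$ is convex and differentiable in $w$. In this case $\Spr_k$ and $\Con_k$ consist of the populations for which $G=\nabla_w\ell(w;X,Y)$ meets the respective condition at every $w$. Without a leakage constraint, the optimal squared error is of order $1/N$ and the optimal excess risk is of order $1/\sqrt N$. The \emph{price} of a constraint is the factor by which it divides $N$ in these rates.

\section{The Price of Least Privilege}
\label{sec:price}

\subsection{Leakage Measure}

We keep the leakage measure of \citet{Stadler24}. Let $\hat S(W)$ be the Bayes-optimal guess of $S$ from $W$, by an adversary who knows the population. The inference gain and the min-entropy of $S$ are
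\[
I_\infty(S;Z\mid W)=\log\frac{\Pr[S=\hat S(Z,W)]}{\Pr[S=\hat S(W)]},
\qquad
H_\infty(S\mid W)=-\log\Pr[S=\hat S(W)] .
\]

\begin{definition}[LPP for $t$-bit attributes]
\label{def:lpp}
Let $t\in\{1,2,\dots,\infty\}$. A feature map satisfies the \emph{$(\gamma,t)$-LPP} under $P$ if $I_\infty(S;Z\mid Y)\le\gamma$ for every attribute $S$ with at most $2^t$ values. A protocol satisfies the $(\gamma,t)$-LPP on $\Pop$ if, for every user and all fixed records of the other users, the map from that user's record to the transcript satisfies the $(\gamma,t)$-LPP under every $P\in\Pop$.
\end{definition}

No attribute is singled out in advance. As with LDP, a user's guarantee does not depend on the other users' records, or on the provider having estimated the population correctly. If a protocol is $\gamma$-LDP, meaning that changing one record changes the probability of any set of transcripts by a factor of at most $2^\gamma$, then it satisfies the $(\gamma,\infty)$-LPP \citep{Stadler24}.

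\subsection{Strawman Approaches}

Two simple feature maps work for every population. A user can send a single bit, or can disclose the gradient with a tiny probability. We call a map \emph{unbiased} if $\E[Z\mid X,Y]=G$.

\begin{proposition}
\label{prop:straw}
Suppose $|G|\le1$. There is an unbiased feature map with $\E|Z|^2\le Cd$ that satisfies the $(1,\infty)$-LPP. For finite $t$, there is one with $\E|Z|^2\le2^t$ that satisfies the $(1,t)$-LPP.
\end{proposition}

All proofs are in \cref{sec:proofs}. Neither map is what one hoped for. The first costs as much as LDP. The second exposes a few users completely, and is no cheaper than LDP once $t\ge\log d$.

\subsection{Least Privilege from Gaussian Noise}

Consider the feature map
\[
Z=G+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d).
\]
Even approximate LDP with small constant parameters requires $\sigma\ge c$. Least privilege requires much less. The next theorem also lets the adversary know a second attribute $A$, with values in a set $\mathbb A$, as side information.

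\begin{theorem}[Gaussian Noise Enforces the LPP]
\label{th:gauss}
Let $\gamma\in(0,1]$ and $1\le t<\infty$. Suppose that either
\begin{enumerate}
\item $P\in\Spr_k$ and $\displaystyle\sigma^2\ge\frac{10}{\gamma}\sqrt{\frac tk}+\frac{16t^2}{\gamma^2k}$; or
\item the law of $G$ given each label is $k$-concentrated (not necessarily bounded) and $\displaystyle\sigma^2\ge\frac{4t^2}{\gamma^2k}$.
\end{enumerate}
Then, for every jointly distributed pair of attributes $S,A$,
\begin{equation}
\label{eq:strong}
I_\infty(S;Z\mid Y,A)\le\gamma\cdot\max\Big\{1,\ \frac{H_\infty(S\mid Y,A)+\log|\mathbb A|}{t}\Big\}.
\end{equation}
In particular, taking $A$ constant, $Z$ satisfies the $(\gamma,t)$-LPP.
\end{theorem}

\para{Interpretation} The guarantee covers attributes of every length. Without side information, an attribute with at most $t$ bits of min-entropy loses at most $\gamma$ bits, and any other attribute loses at most a fraction $\gamma/t$ of its min-entropy. This rules out the occasional full disclosure used by the second strawman.

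The two terms in the noise level have an intuitive explanation. Differential privacy must hide one vector of length one. The LPP only has to hide which of $2^t$ \emph{subpopulations} the vector came from. In a spread population, the means of large subpopulations differ by at most about $\sqrt{t/k}$. Masking this difference from an adversary who picks the best of $2^t$ candidates takes $\sigma^2\approx t^2/k$. Their covariances can also differ, by about $1/\sqrt k$ in Frobenius norm, and masking this takes $\sigma^2\approx\sqrt{t/k}$. The theorem shows that no other statistic of $Z$ requires more noise.

\subsection{The Least-Privilege and Utility Trade-Off}

Our main result is that the best of these three feature maps is always optimal. Define
\begin{equation}
\label{eq:price}
\Pi(\Spr_k)=\min\Big\{2^t,\ d,\ d\Big(\sqrt{\frac tk}+\frac{t^2}{k}\Big)\Big\},
\qquad
\Pi(\Con_k)=\min\Big\{2^t,\ d,\ \frac{d\,t^2}{k}\Big\}.
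\end{equation}

\begin{theorem}[The Price of Least Privilege]
\label{th:price}
Let $1\le k\le d$, $t\in\{1,2,\dots,\infty\}$, $\gamma\in(0,1]$ and $N\ge1$. Let $\Pop$ be $\Spr_k$ or $\Con_k$, and put $\Pi=\Pi(\Pop)$. Consider all protocols that satisfy the $(\gamma,t)$-LPP on $\Pop$.
\begin{enumerate}
\item The minimax squared error of mean estimation satisfies
\[
c\,\min\Big\{1,\frac{\Pi}{N}\Big\}\ \le\ \inf_{\textnormal{protocols}}\ \sup_{P\in\Pop}\ \E|\hat\theta-\E G|^2\ \le\ C\,\min\Big\{1,\frac{\Pi}{\gamma N}\Big\}.
\]
\item For every convex loss, some protocol has expected excess risk at most $C\min\{1,\sqrt{\Pi/(\gamma N)}\}$ on all of $\Pop$. For some convex loss, every protocol has expected excess risk at least $c\min\{1,\sqrt{\Pi/N}\}$ on some $P\in\Pop$.
\end{enumerate}
The upper bounds use one message per user. The lower bounds allow arbitrary interaction.
\end{theorem}

\begin{table}[h]
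\centering
\begin{tabular}{lcc}
\toprule
Gradients & LPP for $t$-bit attributes & LDP\\
\midrule
Arbitrary ($\Spr_1$) & $\min\{2^t,\ d\}$ & $d$\\
Spread ($\Spr_d$) & $\min\{2^t,\ \sqrt{dt}+t^2,\ d\}$ & $d$\\
Concentrated ($\Con_d$) & $\min\{t^2,\ d\}$ & $d$\\
\bottomrule
\end{tabular}
\caption{\textbf{Least privilege benefits from spread gradients, whereas LDP does not.} Each entry is the price up to constant factors, for a fixed $\gamma$.}
\label{tab:price}
\end{table}

When $t\ge\log d$, the second strawman is never needed. The same rates then hold for the stronger guarantee in \cref{eq:strong}, which the one-bit map also satisfies.

\para{LPP vs.\ LDP} The case $t=\infty$ of \cref{th:price} shows that the unrestricted LPP, and therefore LDP, costs a factor $d$ even on $\Con_d$. For the unrestricted definition, this extends the negative conclusion of \citet{Stadler24} to training. For finite $t$ the conclusion reverses (\cref{tab:price}). With $t=\log^2 d$, for example, the price falls to $\sqrt d\log d$ on $\Spr_d$ and to $\log^4 d$ on $\Con_d$.

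The gap also appears in classification. Learning under sequentially interactive LDP is polynomially equivalent to learning from statistical queries \citep{KLNRS11}, for which parities are the standard hard case. Least privilege is not subject to this barrier.

\begin{corollary}[Exponential Separation]
\label{cor:parity}
Let $X\sim\mathcal N(0,I_n)$ and $Y=\prod_{i\in I}\sign X_i$ for an unknown set $I$ of known size $j$. For $\gamma\in(0,1]$ and finite $t$, a non-interactive protocol that satisfies the $(\gamma,t)$-LPP identifies $I$ with probability $2/3$ from $C(8t/\gamma)^{2j}j\log n$ users. Every sequentially interactive $1$-LDP protocol needs $c\binom nj^{1/3}$ users.
\end{corollary}

Take $\gamma$ fixed and $t$ polylogarithmic in $n$. For constant $j$, the first bound is polylogarithmic and the second is polynomial. For $j=\lfloor\log n/\log\log n\rfloor$, the first is polynomial and the second is superpolynomial.

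\para{Takeaways} Apart from the occasional disclosure of raw gradients, least privilege improves on LDP by more than a constant factor exactly when $t\ll\sqrt k$. Both relaxations raised by \citet{Stadler24} are needed: a restriction on the attributes and a restriction on the population.

\section{Matching Attacks}
\label{sec:attacks}

The lower bound rests on the following fact. If the provider can compute a direction that correlates with a user's gradient, then it can infer a short attribute. The label is constant throughout this section.

\begin{proposition}
\label{prop:attack}
There is an absolute constant $\kappa\in(0,1/2]$ with the following property. Let $1\le k\le d$, $t<\infty$, $\theta\in\R^d$ and $0<R\le\kappa$. Let $U$ be uniform on the unit sphere, let $Z=f_E(\theta+RU)$, and let $r=\ip{U}{v(Z)}$ for any unit-vector-valued function $v$.
\begin{enumerate}
\item If $f_E$ satisfies the $(1,t)$-LPP under every $k$-concentrated law on the sphere with centre $\theta$ and radius $R$, then
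\[
\E r_+^2\le C\Big(2^{-t}+\frac1d+\frac{k}{t^2d}\Big).
\]
\item If it does so under every $k$-spread law on that sphere, then in addition
\[
\E r_+^2\le C\Big(2^{-t}+\frac1d+\frac1d\sqrt{\frac kt}\Big).
\]
\end{enumerate}
\end{proposition}

Both attacks draw the population at random in such a way that, on average, $U$ is exactly uniform. The joint law of $U$ and $Z$ is then the one in the proposition, whatever the feature map does.

\para{The Halfspace Attack} The population has extra variance along a few random orthogonal directions. The attribute lists the signs of $U$ along these directions. The adversary answers with the signs of $v(Z)$.

\para{The Subspace Attack} The population is a mixture of $2^t$ random $k$-dimensional subspaces, and the attribute says which of them contains $U$. The adversary looks for a subspace onto which $v(Z)$ has an unusually long projection. All subpopulations have the same mean here, so removing linear information about the attribute would be no defence.

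\citet{Stadler24} suggest protecting only efficiently identifiable attributes. The halfspace attack shows that simplicity of the attributes does not help unless their length is also limited.

\begin{corollary}
\label{cor:efficient}
Let $t\ge\max\{\sqrt k,\log d\}$. The lower bounds of \cref{th:price} hold with $\Pi=d$ even if the gain is only required to be bounded for attributes that consist of at most $t$ halfspace indicators.
\end{corollary}

\section{Limitations and Future Work}

Our bounds match in $d$, $k$, $t$ and $N$, but differ by a factor $1/\gamma$ in the price. We have not determined the exact dependence on $\gamma$ as $\gamma\to0$.

The savings rely on an assumption about the population, and we have not measured how large $k$ is for the gradients of real networks. The case $k=1$ of \cref{th:price} shows that some assumption is unavoidable. The guarantee is also weaker than LDP. It tolerates about $t$ bits of side information, but an adversary who already holds a user's exact record can recognise that user's noisy gradient when $\sigma\ll1$.

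Our lower bounds require the LPP under every population in the class, and let the provider see every message. Protocols tailored to one trusted model of the population, or protocols that use secure aggregation, may do better.

\section{Conclusions}

Least privilege can make collaborative learning much cheaper than local differential privacy does. The size of the saving is governed by two quantities: the length of the attributes to be protected and the number of directions over which gradients are spread. We have determined the optimal cost for all values of both. Whenever it improves on the two strawman approaches, adding Gaussian noise attains it.

\section*{Impact Statement}

Our results identify conditions under which modest noise provably limits attribute inference. They do not justify lowering the noise in a deployed system unless those conditions hold, and they give no protection against membership inference on known records.

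\begin{thebibliography}{99}
\small
\bibitem[Bakry et~al.(2014)]{BGL14} Bakry, D., Gentil, I., and Ledoux, M. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Barnes et~al.(2020)]{BCO20} Barnes, L.~P., Chen, W.-N., and \"Ozg\"ur, A. Fisher information under local differential privacy. \emph{IEEE Journal on Selected Areas in Information Theory}, 2020.
\bibitem[Bhowmick et~al.(2018)]{Bhowmick18} Bhowmick, A., Duchi, J., Freudiger, J., Kapoor, G., and Rogers, R. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.
\bibitem[Blum et~al.(1994)]{Blum94} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem[Bogdanov \& Mossel(2011)]{BM11} Bogdanov, A. and Mossel, E. On extracting common random bits from correlated sources. \emph{IEEE Transactions on Information Theory}, 2011.
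\bibitem[Dodis \& Smith(2005)]{DS05} Dodis, Y. and Smith, A. Entropic security and the encryption of high entropy messages. In \emph{TCC}, 2005.
\bibitem[Duchi \& Rogers(2019)]{DR19} Duchi, J. and Rogers, R. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.
\bibitem[Duchi et~al.(2018)]{DJW18} Duchi, J., Jordan, M., and Wainwright, M. Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 2018.
\bibitem[Gill \& Levit(1995)]{GL95} Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem[Ingster \& Suslina(2003)]{IS03} Ingster, Y. and Suslina, I. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Issa et~al.(2020)]{IWK20} Issa, I., Wagner, A.~B., and Kamath, S. An operational approach to information leakage. \emph{IEEE Transactions on Information Theory}, 2020.
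\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS11} Kasiviswanathan, S.~P., Lee, H.~K., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.
\bibitem[Kawamoto \& Murakami(2019)]{KaM19} Kawamoto, Y. and Murakami, T. Local obfuscation mechanisms for hiding probability distributions. In \emph{ESORICS}, 2019.
\bibitem[Kifer \& Machanavajjhala(2014)]{KM14} Kifer, D. and Machanavajjhala, A. Pufferfish: a framework for mathematical privacy definitions. \emph{ACM Transactions on Database Systems}, 2014.
\bibitem[Klartag \& Ordentlich(2024)]{KO24} Klartag, B. and Ordentlich, O. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem[Ledoux(2001)]{Ledoux01} Ledoux, M. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem[Melis et~al.(2019)]{Melis19} Melis, L., Song, C., De~Cristofaro, E., and Shmatikov, V. Exploiting unintended feature leakage in collaborative learning. In \emph{IEEE S\&P}, 2019.
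\bibitem[Nemirovski et~al.(2009)]{NJLS09} Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 2009.
\bibitem[Pierquin et~al.(2023)]{PBTB24} Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. R\'enyi Pufferfish privacy: general additive noise mechanisms and privacy amplification by iteration. arXiv:2312.13985, 2023.
\bibitem[Stadler et~al.(2024)]{Stadler24} Stadler, T., Kulynych, B., Gastpar, M.~C., Papernot, N., and Troncoso, C. The fundamental limits of least-privilege learning. In \emph{ICML}, 2024.
\bibitem[Xiao \& Devadas(2023)]{XD23} Xiao, H. and Devadas, S. PAC privacy: automatic privacy measurement and control of data processing. In \emph{CRYPTO}, 2023.
\bibitem[Zhang et~al.(2022)]{ZOC22} Zhang, W., Ohrimenko, O., and Cummings, R. Attribute privacy: framework and mechanisms. In \emph{FAccT}, 2022.
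\end{thebibliography}

\appendix
\section{Formal Details}
\label{sec:proofs}

\para{Standard Facts} Relative entropy is measured in nats. We use the following facts \citep[see][]{Ledoux01,BGL14}.

\begin{lemma}
\label{lem:facts}
\leavevmode
\begin{enumerate}
\item (Donsker--Varadhan.) $\E_\nu F\le\KL(\nu\|\mu)+\ln\E_\mu e^F$. Optimising over linear $F$ shows that if $\mu$ is $k$-spread, then $|m(\nu)-m(\mu)|^2\le\frac2k\KL(\nu\|\mu)$.
\item A $k$-concentrated law is $k$-spread, and a product of $k$-concentrated laws is $k$-concentrated. A density $e^{-V}$ on a convex set with $\nabla^2V\succeq kI$ is $k$-concentrated. In particular, the standard Gaussian law $\Gamma$ is $1$-concentrated. The uniform law on a sphere of radius $a$ in $\R^n$, $n\ge2$, is $(n-1)/a^2$-concentrated.
\item Let $F>0$, and let $\mu_p$ be the probability measure proportional to $F^p\mu$. Direct computation gives
\[
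\frac{d}{dp}\ln\|F\|_{L^p(\mu)}=\frac{\KL(\mu_p\|\mu)}{p^2},
\qquad
\E_{\mu_p}\ln F=\ln\|F\|_{L^p(\mu)}+\frac{\KL(\mu_p\|\mu)}{p}.
\]
\end{enumerate}
\end{lemma}

We apply the third fact only when $F$ is bounded, or when $\mu=\Gamma$ and $\ln F$ is Lipschitz. All the quantities in it are then finite. Throughout, we write $\rho^2=1/(k\sigma^2)$.

\para{Noisy Subpopulations} The key lemma says that, after noise is added, every large subpopulation of a spread population is close to one and the same Gaussian.

\begin{lemma}
\label{lem:renyi}
Let $\mu$ be a $k$-spread law on the unit ball, and let $\nu\le e^a\mu$ be a probability measure. Let $\Lambda$ be the density of $(G+\sigma\xi-m(\mu))/\sigma$ with respect to $\Gamma$, where $G\sim\nu$. If $p\ge1$ and $p^2\rho^2\le1/2$, then
\[
\ln\|\Lambda\|_{L^p(\Gamma)}\le2(p-1)\rho^2\big(a+4/\sigma^2\big).
\]
\end{lemma}

\begin{proof}
Replace $\mu$ and $\nu$ by their images under $g\mapsto(g-m(\mu))/\sigma$. Now $\mu$ is centred, $\rho^{-2}$-spread, and supported on $|x|\le2/\sigma$. Put $L(x,z)=\exp(\ip xz-|x|^2/2)$, so that $\Lambda(z)=\int L(x,z)\,\nu(dx)$. Let
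\[
\pi_z(dx)=L(x,z)\,\nu(dx)/\Lambda(z)
\]
be the posterior law of $x$. Then $\nabla\ln\Lambda(z)=m(\pi_z)$, which is bounded. Let $\Gamma_p\propto\Lambda^p\Gamma$, and define the finite quantities
\[
D=\KL(\Gamma_p\|\Gamma),\qquad J=\E_{z\sim\Gamma_p}\KL(\pi_z\|\nu).
\]
We bound each of them in terms of the other.

By \cref{lem:facts}(1), $|m(\pi_z)|^2\le2\rho^2\KL(\pi_z\|\mu)\le2\rho^2(a+\KL(\pi_z\|\nu))$. The log-Sobolev inequality for $\Gamma$ therefore gives
\begin{equation}
\label{eq:DJ}
D\le\tfrac12p^2\,\E_{\Gamma_p}|m(\pi_z)|^2\le p^2\rho^2(a+J).
\end{equation}

Next, let $\omega(dx,dz)=\pi_z(dx)\Gamma_p(dz)$. By the chain rule, $\KL(\omega\|\nu\otimes\Gamma)=D+J$. By \cref{lem:facts}(3), $\E_{\Gamma_p}\ln\Lambda\ge\ln\|\Lambda\|_p\ge0$. Hence $J=\E_\omega[\ln L-\ln\Lambda]\le\E_\omega\ln L$. Also $\E_{\nu\otimes\Gamma}L^2=\E_\nu e^{|x|^2}\le e^{4/\sigma^2}$. Applying \cref{lem:facts}(1) to $2\ln L$ gives
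\[
2J\le\E_\omega[2\ln L]\le D+J+4/\sigma^2,
\qquad\text{so}\qquad J\le D+4/\sigma^2 .
\]
Substituting into \cref{eq:DJ} and using $p^2\rho^2\le1/2$, we obtain $D\le2p^2\rho^2(a+4/\sigma^2)$.

The same holds at every exponent between $1$ and $p$. By \cref{lem:facts}(3), the derivative of $\ln\|\Lambda\|_p$ on this interval is at most $2\rho^2(a+4/\sigma^2)$. Since $\|\Lambda\|_1=1$, the claim follows.
\end{proof}

For concentrated populations, we instead apply the log-Sobolev inequality to the input.

\begin{lemma}
\label{lem:hyper}
Let $\mu$ be $k$-concentrated and let $\rho\le1$. For a measurable set $B$, put $F(g)=\Pr[g+\sigma\xi\in B]$. Then $\|F\|_{L^{1/\rho}(\mu)}\le(\E_\mu F)^{1-\rho}$.
\end{lemma}

\begin{proof}
We may assume that $B$ has positive Lebesgue measure, so that $F$ is smooth and positive. We have $\sigma\nabla\ln F(g)=\E[\xi\mid g+\sigma\xi\in B]$. By \cref{lem:facts}(1) for $\Gamma$, this gives $|\nabla\ln F|^2\le2\sigma^{-2}\ln(1/F)$.

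Let $u(p)=\ln\|F\|_{L^p(\mu)}\le0$. By \cref{lem:facts}(3) and the log-Sobolev inequality for $\mu$,
\[
u'(p)\le\frac1{2k}\E_{\mu_p}|\nabla\ln F|^2\le-\rho^2\,\E_{\mu_p}\ln F\le-\rho^2u(p).
\]
Hence $u(p)\le e^{-\rho^2(p-1)}u(1)\le(1-\rho^2p)\,u(1)$. Take $p=1/\rho$.
\end{proof}

\subsection{Omitted Proofs: Upper Bounds}

\begin{proof}[Proof of \cref{prop:straw}]
For the first map, which is a variant of the mechanism of \citet{DJW18}, draw a uniform unit vector $v$ and a bit $b\in\{\pm1\}$ with conditional mean $|G|\sign\ip vG$. Send $Z=bv/\E|v_1|$. By rotational symmetry $Z$ is unbiased, and $|Z|^2\le Cd$. Give the adversary both $v$ and $b$. Its success probability is at most the sum of the success probabilities of the two rules obtained by fixing the value of $b$. As $v$ is independent of $(S,Y)$, each of these is at most $\Pr[S=\hat S(Y)]$.

For the second map, send $2^tG$ with probability $2^{-t}$, and send $0$ otherwise. The adversary succeeds with probability at most $\Pr[S=\hat S(Y)]+2^{-t}\le2\Pr[S=\hat S(Y)]$.
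\end{proof}

\begin{proof}[Proof of \cref{th:gauss}]
Fix a label $y$ and a value $a$ of $A$. Put $\beta_s=\Pr[S=s,A=a\mid Y=y]$ and $\beta_{y,a}=\max_s\beta_s$. Values $s$ with $\beta_s=0$ can be ignored. Let
\[
T_{y,a}=\Pr[S=\hat S(Z,Y,A),\ A=a\mid Y=y].
\]
In both cases we prove a bound of the form
\begin{equation}
\label{eq:guess}
T_{y,a}\le2^{\varepsilon}\beta_{y,a}^{\,1-\delta},\qquad\text{where }\varepsilon,\delta\ge0\text{ and }\varepsilon+t\delta\le\gamma .
\end{equation}

\emph{Case 1.} Let $\mu$ be the law of $G$ given $Y=y$. Conditioning further on $S=s$ and $A=a$ gives a law that is at most $\mu/\beta_s$. Let $\Lambda_s$ be the corresponding density in \cref{lem:renyi}. Take $p=2t/\gamma$ and $\lambda=2p\rho^2$. The assumption on $\sigma$ gives
\[
p^2\rho^2\le\frac14,\qquad\lambda\le\frac{\gamma}{4t},\qquad\frac{4\lambda}{\sigma^2}=\frac{16t}{\gamma k\sigma^4}\le0.16\,\gamma\le\frac{\gamma\ln2}{4}.
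\]
By \cref{lem:renyi}, $\beta_s\|\Lambda_s\|_p\le2^{\gamma/4}\beta_s^{1-\lambda}$. Since $p(1-\lambda)\ge1$ and $\sum_s\beta_s\le1$,
\[
T_{y,a}=\int\max_s\beta_s\Lambda_s\,d\Gamma
\le\Big(\sum_s\beta_s^p\|\Lambda_s\|_p^p\Big)^{1/p}
\le2^{\gamma/4}\beta_{y,a}^{\,1-\lambda-1/p}.
\]
This is \cref{eq:guess} with $\varepsilon=\gamma/4$ and $\delta=\lambda+1/p\le3\gamma/(4t)$.

\emph{Case 2.} Here $\rho\le\gamma/(2t)\le1/2$. Let $F_s(g)$ be the probability that the adversary answers $s$ on input $(g+\sigma\xi,y,a)$. Let $b_s=\E[F_s(G)\mid Y=y]$, so that $\sum_sb_s\le1$. H\"older's inequality, \cref{lem:hyper}, and H\"older's inequality again give
\[
T_{y,a}\le\sum_s\beta_s^{1-\rho}\|F_s\|_{1/\rho}
\le\sum_s(\beta_sb_s)^{1-\rho}
\le\Big(\sum_s\beta_s^{(1-\rho)/\rho}\Big)^{\rho}
\le\beta_{y,a}^{\,1-2\rho}.
\]
This is \cref{eq:guess} with $\varepsilon=0$ and $\delta=2\rho$.

Finally, let $\beta=\sum_{y,a}P(y)\beta_{y,a}=2^{-H_\infty(S\mid Y,A)}$. By \cref{eq:guess} and Jensen's inequality,
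\[
\sum_{y,a}P(y)T_{y,a}\le2^\varepsilon|\mathbb A|\,(\beta/|\mathbb A|)^{1-\delta}.
\]
The gain is therefore at most $\varepsilon+\delta(H_\infty(S\mid Y,A)+\log|\mathbb A|)$, which implies \cref{eq:strong}.
\end{proof}

\begin{proof}[Proof of \cref{th:price}, upper bounds]
The Gaussian map is unbiased and has $\E|Z|^2\le1+d\sigma^2$. Also $\Pi\ge1$. By \cref{prop:straw} and \cref{th:gauss}, some unbiased map with $\E|Z|^2\le C\Pi$ satisfies the $(1,t)$-LPP under every $P\in\Pop$.

With probability $q=2^\gamma-1\ge\gamma\ln2$, send the output of this map divided by $q$. Otherwise send $0$. The new map is unbiased and has second moment at most $M=C\Pi/\gamma$. It multiplies the guessing probability of a $t$-bit attribute by at most $1-q+2q=2^\gamma$.

For mean estimation, the average of the messages has squared error at most $M/N$. For convex optimisation, run projected stochastic gradient descent with a new user at each step. The averaged iterate has expected excess risk at most $C\sqrt{M/N}$ \citep{NJLS09}. If $M>N$, output $0$ instead. In both protocols, the messages before a user's turn are independent of that user's record, and later messages depend on it only through that user's message. So the transcript satisfies the $(\gamma,t)$-LPP.
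\end{proof}

\begin{proof}[Proof of \cref{cor:parity}]
Each user sends $Y$ and $Z=X+\sigma\xi$ with $\sigma=4t/\gamma$. Apply the second case of \cref{th:gauss} with $G=X$, $k=1$, a constant label, side information $A=Y$, and $2t$ in place of $t$. This gives the $(\gamma,t)$-LPP.

We have $\E[\sign X_i\sign Z_i]=\frac2\pi\arctan(1/\sigma)\ge1/(2\sigma)$. For a set $J$ of size $j$, the mean of $Y\prod_{i\in J}\sign Z_i$ is therefore at least $(2\sigma)^{-j}$ if $J=I$, and is $0$ otherwise. Hoeffding's inequality and a union bound over $J$ give the stated number of users.

For the lower bound, a sequentially interactive $1$-LDP protocol with $N$ users can be simulated, up to a small constant error, by $O(N)$ statistical queries of tolerance $\Omega(1/N)$ \citep{KLNRS11}. Learning a class of $M$ pairwise orthogonal $\pm1$-valued functions with tolerance at least $M^{-1/3}$ takes $\Omega(M^{1/3})$ queries \citep{Blum94}. Here $M=\binom nj$.
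\end{proof}

\subsection{Omitted Proofs: Lower Bounds}

\begin{proof}[Proof of \cref{prop:attack}]
Let $c_0\le1/4$ be a small absolute constant, fixed in the subspace attack below. Since $r_+^2\le1$, both claims are trivial if $t=1$ or $d<3/c_0$. Otherwise put $k'=\max\{3,\lfloor c_0k\rfloor\}$. Then $3\le k'\le c_0d$ and $c_0k/2\le k'\le3k$.

Take $\kappa=\sqrt{c_0}/2$. If a law on the unit sphere is $(k'/2)$-concentrated or $(k'/2)$-spread, its image under $u\mapsto\theta+Ru$ is $k$-concentrated or $k$-spread, respectively. We rename $k'$ as $k$, which affects the claims only by constant factors. Thus $k$ is an integer with $3\le k\le c_0d$, and we may attack $U$ under any $(k/2)$-concentrated law in part~1, and any $(k/2)$-spread law in part~2. Write $v=v(Z)$.

\medskip\noindent\emph{Part 1: the halfspace attack.}
Fix an integer $j$ with $2\le j\le\min\{t,d/2\}$, and let $a=\min\{1,\sqrt{j/k}\}$. Let $\eta\in\R^j$ and $\zeta\in\R^{d-j}$ be uniform unit vectors, and let $O$ be a Haar orthogonal matrix, all independent. Put
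\[
e=\big(a\eta,\sqrt{1-a^2}\,\zeta\big),\qquad U=Oe,\qquad S=(\sign\eta_1,\dots,\sign\eta_j).
\]
For fixed $O$, the law of $U$ is $(k/2)$-concentrated by \cref{lem:facts}(2), because $(j-1)/a^2\ge k/2$ and $d-j-1\ge k/2$. The attribute $S$ is uniform on $2^j$ values and consists of $j$ halfspace indicators of $U$. The adversary answers with the signs of the first $j$ coordinates of $O^\top v$. By the LPP, it succeeds with probability at most $2\cdot2^{-j}$ for every $O$.

We now bound its success probability from below, on average over $O$. Given $(\eta,\zeta)$, the vector $U$ is uniform. So $(U,Z)$ has the law in the statement and is independent of $(\eta,\zeta)$. Given $(\eta,\zeta,U,Z)$, the matrix $O$ is uniform subject to $Oe=U$. Therefore
\[
O^\top v=re+\sqrt{1-r^2}\,w,
\]
where $w$ is conditionally uniform on the unit sphere of $e^\perp$.

The space $e^\perp$ is the orthogonal sum of $\eta^\perp\times\{0\}$, the line through $e'=(\sqrt{1-a^2}\,\eta,-a\zeta)$, and $\{0\}\times\zeta^\perp$. Let $h\in\R^j$ be the component of $w$ in the first summand plus $\ip{w}{e'}\eta$. Then $h$ is distributed as the first $j$ coordinates of a uniform unit vector in $\R^{d-1}$, independently of $(\eta,r)$. The first $j$ coordinates of $w$ equal $h-(1-\sqrt{1-a^2})\ip h\eta\eta$. Hence the first $j$ coordinates of $O^\top v$ equal
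\[
\lambda\eta+\sqrt{1-r^2}\,h\qquad\text{for some scalar }\lambda\ge ar-a^2|h|.
\]
Write $h=|h|\eta'$. Then $\eta'$ is a uniform unit vector, and $r,\eta,|h|,\eta'$ are independent. Since $\E|h|^2=j/(d-1)$, Markov's inequality gives $|h|\le2\sqrt{j/d}$ with probability at least $1/2$.

Suppose that this event holds and that $r\ge u/\sqrt d$, where $u\ge4a\sqrt j$. Then $\lambda\ge au/(2\sqrt d)\ge b|h|$, where
\[
b=\frac{au}{4\sqrt j}=\frac{u}{4\sqrt{\max\{j,k\}}}.
\]
So the $i$th sign is guessed correctly if $|\eta'_i|<b|\eta_i|$, or if $\eta_i'$ and $\eta_i$ have the same sign. Given $\eta$ and all the $|\eta'_i|$, the signs of the $\eta'_i$ are independent fair coins. The probability that every coordinate meets one of the two conditions is therefore
\[
\E\,2^{-\#\{i:\,|\eta'_i|\ge b|\eta_i|\}}\ge2^{-j\psi(b)},\qquad\text{where }\psi(b)=\Pr[|\eta'_1|\ge b|\eta_1|],
\]
by Jensen's inequality. Comparing with the upper bound $2\cdot2^{-j}$ yields
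\begin{equation}
\label{eq:tail}
\tau(u):=\Pr[r\ge u/\sqrt d]\le4\cdot2^{-j(1-\psi(b))}\qquad\text{whenever }u\ge4a\sqrt j .
\end{equation}

The density of $\eta_1$ is proportional to $(1-x^2)^{(j-3)/2}$. It follows that $\Pr[\sqrt j|\eta_1|\le s]$ lies between $c\min\{s,1\}$ and $Cs$, uniformly in $j\ge2$. Conditioning on $\eta_1$ gives $1-\psi(b)\ge c\min\{b,1\}$, and conditioning on $\eta_1'$ gives $\psi(b)\le C/b$. Thus \cref{eq:tail} implies
\begin{equation}
\label{eq:tail2}
\tau(u)\le4\cdot2^{-cj\min\{b,1\}},\qquad\text{and}\qquad\tau(u)\le C2^{-j}\ \text{ if }b\ge j/4 .
\end{equation}

It remains to bound $\E r_+^2=\frac2d\int_0^{\sqrt d}u\,\tau(u)\,du$, choosing $j$ according to $u$.
\begin{itemize}
\item The range $u<8$ contributes at most $C/d$.
\item For $u\ge\max\{8,k^{3/2}\}$, take $j=\min\{t,\lfloor u^{2/3}\rfloor\}$. Then $2\le j\le d^{1/3}$, $u\ge4\sqrt j$ and $b\ge u^{2/3}/4\ge j/4$. So $\tau(u)\le C(2^{-t}+2^{-u^{2/3}})$, and this range contributes at most $C(2^{-t}+1/d)$.
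\item For $8\le u<k^{3/2}$, take $j=\min\{t,\lceil\sqrt k\rceil\}\le k$. Then $4a\sqrt j=4j/\sqrt k\le8\le u$ and $b=u/(4\sqrt k)$. By the first bound in \cref{eq:tail2}, the part with $u\le j\sqrt k$ contributes at most
\[
\frac Cd\Big(\int_0^\infty u\,2^{-cju/\sqrt k}\,du+j^2k\,2^{-cj}\Big)\le\frac{Ck}{j^2d}\le C\Big(\frac{k}{t^2d}+\frac1d\Big).
\]
On the remaining part, $b\ge j/4$ and so $\tau(u)\le C2^{-j}$. This part contributes at most $C2^{-t}$ if $j=t$, and at most $Ck^32^{-\sqrt k}/d\le C/d$ otherwise.
\end{itemize}
Adding these contributions proves part 1.

\medskip\noindent\emph{Part 2: the subspace attack.}
If $t>k$, the claim follows from part 1, so assume $t\le k$. Let $K=2^t$, and let $V_1,\dots,V_K$ be independent uniform $k$-dimensional subspaces. Draw $S$ uniformly from $\{1,\dots,K\}$, and draw $U$ uniformly from the unit sphere of $V_S$. For fixed subspaces, the law of $U$ is a mixture of centred $(k/2)$-spread laws, and so is $(k/2)$-spread. By the LPP, every adversary succeeds with probability at most $2/K$.

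On average over the subspaces, $U$ is uniform. Given $(S,U,Z)$, the subspaces are independent, $V_S$ is uniform among those that contain $U$, and the others are uniform. Let $B_s$ be the squared length of the projection of $v$ onto $V_s$. For $s\ne S$, the score $B_s$ has the law of $B\sim\mathrm{Beta}(\frac k2,\frac{d-k}2)$. For the true subspace,
\[
B_S=B'+r^2(1-B'),\qquad B'\sim\mathrm{Beta}\big(\tfrac{k-1}2,\tfrac{d-k}2\big)\text{ independent of }r .
\]
Choose $q$ with $\Pr[B\ge q]=1/(2K)$. The adversary answers $s$ if $s$ is the only index with $B_s\ge q$. With probability at least $1/2$, independently of $B_S$, no wrong index reaches this threshold. Hence
\begin{equation}
\label{eq:pass}
\Pr[B_S\ge q]\le4/K .
\end{equation}

We need three properties of the Beta laws. Let $q_0\le2k/d$ be the median of $B$.

First, $\sqrt B$ is a $1$-Lipschitz function of a uniform unit vector. By L\'evy's concentration inequality \citep{Ledoux01}, $\sqrt q\le\sqrt{q_0}+C\sqrt{t/d}$. As $t\le k$, this gives
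\[
q\le Ck/d\qquad\text{and}\qquad q-q_0\le C\sqrt{tk}/d .
\]
We fix $c_0$ small enough that $q\le1/2$.

Second, the density of $B$ is log-concave, and hence so is its tail function. The tail equals $1/(2K)$ at $q$ and $1/2$ at $q_0$. For $x>0$, it follows that
\[
\Pr[B\ge q-x/2]\ge\frac{M(x)}{2K},\qquad\text{where }M(x)=K^{\min\{1,\ x/(2(q-q_0))\}} .
\]

Third, the ratio of the density of $B'$ to that of $B$ at a point $z$ is $z^{-1/2}/\E B^{-1/2}$. Since $\E B^{-1}=(d-2)/(k-2)\le3d/k$, this ratio is at least $c$ on $(0,q]$.

If $r^2\ge x$ and $q-x/2\le B'\le q$, then $B_S\ge q$. Combining this with \cref{eq:pass} and the properties above,
\[
\frac4K\ge\Pr[r^2\ge x]\cdot c\,\frac{M(x)-1}{2K}.
\]
Since probabilities are at most one, we conclude that
\[
\Pr[r^2\ge x]\le\frac{C}{M(x)}\le C\Big(2^{-t}+e^{-cxd\sqrt{t/k}}\Big).
\]
Integrating over $x\in(0,1]$ proves part 2.
\end{proof}

\begin{proof}[Proof of \cref{th:price}, lower bounds]
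It suffices to treat $\gamma=1$ and finite $t$. (For $t=\infty$, use $t=d$, which also gives $\Pi=d$.) Take the label to be constant. For either class, \cref{prop:attack} and \cref{eq:price} give the bound $\E r_+^2\le C/\Pi$.

\medskip\noindent\emph{A hard family.}
Let $W_0,\dots,W_N$ be independent with density $\varphi(w)\propto(1-|w|^2)_+^{d+1}$. This density is continuously differentiable and rotation invariant, and it is $2(d+1)$-concentrated by \cref{lem:facts}(2). Its score is
\[
s(w)=-\nabla\ln\varphi(w)=\frac{2(d+1)\,w}{1-|w|^2}.
\]
As $|W_0|^2\sim\mathrm{Beta}(d/2,d+2)$, we have
\[
\E(1-|W_0|^2)^{-2}=\frac{(3d/2+1)(3d/2)}{(d+1)d}\le\frac94,
\qquad\text{so}\qquad
\E|s(W_0)|^2\le36d^2 .
\]
Put
\[
\alpha=\tfrac14\min\{1,\sqrt{\Pi/N}\},\qquad\theta=\alpha W_0,\qquad X_i=\theta+\kappa W_i .
\]
Given $\theta$, the records $X_i$ are independent, have mean $\theta$, and have a $k$-concentrated law on the ball of radius $3/4$.

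\medskip\noindent\emph{The van Trees inequality.}
Let $Z$ be the transcript, and let $\hat\theta$ be an estimator, which we may assume is bounded. The gradient in $\theta$ of the log-density of $(\theta,X_1,\dots,X_N)$ is
\[
T=-\frac{s(W_0)}\alpha+\frac1\kappa\sum_{i=1}^Ns(W_i).
\]
The law of $\hat\theta$ given the records does not depend on $\theta$. Integration by parts in $\theta$ therefore gives $\E\ip{\hat\theta-\theta}{T}=d$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:vt}
d^2\le\E|\hat\theta-\theta|^2\cdot\E\big|\E[T\mid\theta,Z]\big|^2 .
\end{equation}

Given $\theta$, the pairs consisting of a user's record and private randomness are independent across users. Each message is a function of the earlier messages and of the data and randomness of one party. Conditioning on the messages one at a time therefore preserves this independence, so $W_1,\dots,W_N$ are independent given $(\theta,Z)$.

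Let $m_i=\E[s(W_i)\mid\theta,Z]$. For distinct $i,j\ge1$, we get $\E\ip{m_i}{m_j}=\E\ip{s(W_i)}{s(W_j)}=0$. Similarly, $\E\ip{s(W_0)}{m_i}=0$. Thus
\begin{equation}
\label{eq:sum}
\E\big|\E[T\mid\theta,Z]\big|^2\le\frac{36d^2}{\alpha^2}+\frac1{\kappa^2}\sum_{i=1}^N\E|m_i|^2 .
\end{equation}

\medskip\noindent\emph{The contribution of one user.}
Let $U=W_i/|W_i|$ and $v=m_i/|m_i|$, where $v$ is a fixed unit vector if $m_i=0$. Since $s(W_i)=|s(W_i)|\,U$, Jensen's inequality gives
\[
|m_i|^2=\Big(\E\big[|s(W_i)|\ip Uv\ \big|\ \theta,Z\big]\Big)_+^2\le\E\big[|s(W_i)|^2\ip Uv_+^2\ \big|\ \theta,Z\big].
\]
Now condition on $\theta$, on $|W_i|$, and on the other users' records. This fixes $|s(W_i)|$. The vector $U$ remains uniform, and $v$ is a function of $Z$. By \cref{def:lpp}, $Z$ is the output of a map that satisfies the $(1,t)$-LPP on the class, applied to $\theta+\kappa|W_i|U$. So \cref{prop:attack} applies, and
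\[
\E|m_i|^2\le\frac C\Pi\,\E|s(W_i)|^2\le\frac{Cd^2}{\Pi}.
\]
With \cref{eq:vt,eq:sum}, this yields
\begin{equation}
\label{eq:final}
\E|\hat\theta-\theta|^2\ge\frac{c}{\alpha^{-2}+N/\Pi}\ge c\,\alpha^2 .
\end{equation}
This is the lower bound for mean estimation.

\medskip\noindent\emph{Convex optimisation.}
Take $\ell(w;x)=\frac\alpha2|w|^2-\ip wx$. For $|w|\le1$ and $|x|\le3/4$, the gradient $\alpha w-x$ has norm at most one. Its law is $k$-spread or $k$-concentrated exactly when that of $x$ is. So the hard family and all populations used in the relevant attacks belong to the class, and \cref{eq:final} still holds. The population loss is minimised at $\theta/\alpha$, which lies in the unit ball. The excess risk of an output $\hat w$ is $|\alpha\hat w-\theta|^2/(2\alpha)$. By \cref{eq:final} with $\hat\theta=\alpha\hat w$, its expectation is at least $c\,\alpha$.
\end{proof}

\begin{proof}[Proof of \cref{cor:efficient}]
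The proof of \cref{prop:attack}(1) uses only attributes that consist of at most $t$ halfspace indicators. For $t\ge\max\{\sqrt k,\log d\}$, it gives $\E r_+^2\le C/d$. The preceding proof uses the LPP only through this bound.
\end{proof}

\end{document}
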